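# Alternative Theorems for Sparse Z-Matrix Systems with a Reverse Convex Quadratic Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Quadratic inequalities defined by Z-matrices obey an exact theorem of the alternative, however many of them there are. We study what is lost when one adjoins an inequality $x^TBx>\alpha$, where $B$ is positive semidefinite and may be dense. If the sparsity graph of the Z-matrices has $n$ vertices and no $K_h$ minor, we prove that the alternative survives up to a factor $O(\log h+\log\log n)$ in the new inequality alone. This holds in real variables when the Z-matrices are positive semidefinite, and in complex variables for arbitrary real symmetric Z-matrices. For planar systems it gives an approximate S-lemma and a semidefinite relaxation bound with factor $O(\log\log n)$, whatever the number of constraints. Neither the sign condition nor the sparsity condition can be omitted. We also show that no factor $o(h)$ works for all $n$: the relaxation gap on graphs of treewidth $k\ge3$ can come arbitrarily close to $\lfloor (k-1)/2\rfloor$ or exceed it, even when the objective and all constraints are Laplacians of the graph.

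## 1 Introduction

Quadratic forms with non-positive off-diagonal coefficients describe energies on networks. Bounds on potential differences, on dissipated power and on discretized Dirichlet integrals all have this form, and the network is often planar. Worst-case analysis of such a system asks how large an output $\|Fx\|^2$ can be under these bounds. The matrix $B=F^TF$ need not share the signs or the sparsity of the constraints.

The S-lemma [19] allows an arbitrary quadratic objective, but only one constraint. Jeyakumar, Lee and Li [9, Theorem 5.2] allow any number of inequalities, but all of them, including the one coming from the objective, must be given by Z-matrices. Related exactness results appear in [10, 11]. For maximizing a convex quadratic form under $m$ homogeneous convex quadratic constraints, Lagrange multipliers determine the optimal value up to a factor $O(\log m)$, and this order is best possible [17]; see also [2, 8]. For diagonal constraints the factor is $\pi/2$ [18]. Low-rank completion [13] gives the factor $k+1$ when the constraints *and the objective* are supported on a graph of treewidth $k$, but a planar graph can have treewidth of order $\sqrt n$. Such factors are related to cotype in Banach spaces [3], and a uniform cotype bound was recently obtained for the transportation cost spaces of Laakso graphs [20].

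We prove three results. (i) For Z-matrix constraints on an $n$-vertex graph with no $K_h$ minor, and an arbitrary convex quadratic form as objective, we obtain a Gordan type alternative and multiplier conditions with loss $O(\log h+\log\log n)$. The constraints are met exactly. They may be non-convex if complex variables are allowed. For planar networks with at least $n$ constraints, this improves the general logarithmic factor exponentially. (ii) For every graph whose largest complete minor is $K_\eta$, $\eta\ge3$, we show that the worst relaxation gap under convex Z-matrix constraints lies between constant multiples of $\log\eta/\log\log\eta$ and $\log\eta+\log\log n$. (iii) We show that, when $n$ is unrestricted, the gap can be exponentially larger than $\log\eta$. If the objective and constraints are positive semidefinite Z-matrices on a graph of treewidth at most $k$, $k\ge 3$, the worst gap lies between $\lfloor(k-1)/2\rfloor$ and $k+1$. The lower bound is the new part. Thus the term involving $n$ in (i) cannot simply be deleted. We do not decide whether it can be replaced by a function of $h$; in particular, we do not prove a constant bound for planar graphs.

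Section 2 collects the known results that we use. Section 3 proves the rounding theorem and derives the alternative theorem, the optimality conditions and the bounds in (ii). Section 4 constructs the systems of small treewidth and large gap.

## 2 Preliminaries on Z-Matrices and Graphs

We write $S^n$ for the real symmetric $n\times n$ matrices, $S^n_+$ for the positive semidefinite ones, and $A\cdot X=\operatorname{Tr}(AX)$. Vector norms are Euclidean and logarithms are natural. If $A\in S^n$ and $z=p+\mathrm iq$ with $p,q\in\mathbb R^n$, then $z^*Az=p^TAp+q^TAq$.

**Definition 2.1.** *For a graph $G$ on $\{1,\dots,n\}$, let $\mathcal Z(G)$ be the set of $A\in S^n$ such that $A_{uv}\le0$ when $uv$ is an edge and $A_{uv}=0$ for all other $u\ne v$. The diagonal is unrestricted.*

The *Laplacians* of $G$ are the matrices of the forms $\sum_{uv\in E(G)}w_{uv}(x_u-x_v)^2$ with $w_{uv}\ge0$. They belong to $\mathcal Z(G)\cap S^n_+$.

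A graph has a $K_h$ *minor* if it contains $h$ disjoint connected vertex sets, every two of which are joined by an edge. A *tree decomposition* assigns vertex sets, called bags, to the nodes of a tree, so that each edge lies in a bag and the bags containing a given vertex form a nonempty subtree. The *treewidth* is the least $k$ for which all bags can have at most $k+1$ elements. Planar graphs have no $K_5$ minor, and graphs of treewidth $k$ have no $K_{k+2}$ minor.

Given non-negative edge lengths, $\operatorname{dist}$ denotes shortest-path distance and $\mathbb B(v,r)$ the closed ball. We use the following form of the theorem of Conroy and Filtser that graphs with no $K_h$ minor have padding parameter $O(\log h)$. Edges of length zero are handled by contracting them.

**Lemma 2.1.** (**Padded Decomposition** [6]) *There are absolute positive integers $a$ and $L$ with the following property. Let $G$ be a connected graph with non-negative edge lengths and no $K_h$ minor, $h\ge3$, and let $r>0$. Then there is a random partition of the vertices into sets of $\operatorname{dist}$-diameter at most $2^Lr$ such that each ball $\mathbb B(v,2r)$ lies in a single part with probability at least $h^{-a}$.*

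**Lemma 2.2.** (**McShane's Extension** [16]) *If $g$ is a real $K$-Lipschitz function on a nonempty finite subset $U$ of a pseudometric space, then $v\mapsto\min_{u\in U}\{g(u)+K\operatorname{dist}(u,v)\}$ is a $K$-Lipschitz extension of $g$.*

**Lemma 2.3.** (**Low-Rank Completion** [13]) *If $G$ has treewidth at most $k$ and $X\in S^n_+$, then some matrix in $S^n_+$ of rank at most $k+1$ agrees with $X$ on the diagonal and on the edges of $G$.*

## 3 Systems with an Excluded Minor

Unless stated otherwise, $G$ in this section has $n\ge3$ vertices and no $K_h$ minor, where $h\ge3$.

### 3.1 Rank-Two Rounding

The proof of [9, Theorem 5.1] replaces $X\in S^n_+$ by the vector with entries $\sqrt{X_{vv}}$. This increases no Z-matrix form, but it may lose all of $B\cdot X$. We keep these entries as moduli and give them suitable phases.

The first step is to route all distances through a few vertices, as in the hub labels of [5]. The use of a random order to keep their number small comes from [4].

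**Lemma 3.1.** *Let $G$ be connected, with non-negative edge lengths. There are random vertex sets $H(v)$, one for each vertex $v$, with the following properties.*

(a) *Whenever $\operatorname{dist}(u,v)>0$, some $w\in H(u)\cap H(v)$ satisfies*
$$\operatorname{dist}(u,w)+\operatorname{dist}(w,v)\le2^{L+2}\operatorname{dist}(u,v).$$

(b) *For every $v$, $\ \mathbb E|H(v)|\le D:=L\lceil2h^a\log n\rceil(1+\log n)$.*

*Proof.* Put $J=\lceil2h^a\log n\rceil$. Among $J$ independent partitions from Lemma 2.1, a given ball of radius $2r$ is split by all of them with probability at most $n^{-2}$. Hence, for each $k\in\mathbb Z$, we can fix partitions $P_{k,1},\dots,P_{k,J}$ into sets of diameter at most $2^{k+L}$ such that every ball of radius $2^{k+1}$ lies in a part of one of them.

Order the vertices uniformly at random. Let $H(v)$ consist of the first elements of those parts $S\in P_{k,j}$, over all $k$ and $j$, that contain $\mathbb B(v,2^k)$.

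To prove (a), choose $k$ with $2^{k-1}<\operatorname{dist}(u,v)\le2^k$, and a part $S\in P_{k,j}$ containing $\mathbb B(u,2^{k+1})$. It contains both $\mathbb B(u,2^k)$ and $\mathbb B(v,2^k)$. Its first element therefore lies in $H(u)\cap H(v)$, and is within $2^{k+L}$ of both $u$ and $v$.

To prove (b), fix $j$ and the residue of $k$ modulo $L$. A part used for $H(v)$ at scale $k$ lies between $\mathbb B(v,2^k)$ and $\mathbb B(v,2^{k+L})$, so the parts under consideration form a chain. Extend it to a chain of sets of sizes $1,\dots,n$. The vertex added at size $i$ is the first element of that set with probability $1/i$. The expected number of distinct first elements is thus at most $1+\log n$. There are $JL$ such chains. $\square$

The next proof combines Lipschitz truncation, an idea from the calculus of variations [1], with the device of bounding the truncation error by the optimal value itself, familiar from proofs of Grothendieck's inequality [7].

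**Theorem 3.1.** (**Rounding Theorem**) *There is an absolute constant $C$ such that the following holds with*
$$\rho=C(\log h+\log\log n).\tag{3.1}$$
*For all $X,B\in S^n_+$ there exist $p,q\in\mathbb R^n$ such that*
$$p^TAp+q^TAq\le A\cdot X\quad\text{for every }A\in\mathcal Z(G),\qquad q^TBq\ge\frac{B\cdot X}{\rho}.$$

*Proof.* Joining components by bridges creates no $K_h$ minor and only enlarges $\mathcal Z(G)$, so we may assume that $G$ is connected. Write $X_{uv}=s_us_v\langle f_u,f_v\rangle$, where $s_v=\sqrt{X_{vv}}$ and the $f_v$ are unit vectors. Give the edge $uv$ the length $\ell_{uv}=\|f_u-f_v\|$.

*Step 1: an extremal family.* For a family $y=(y_v)$ of vectors in a Euclidean space, put
$$N(y)^2=\sum_{u,v}B_{uv}s_us_v\langle y_u,y_v\rangle.$$
Writing the positive semidefinite matrix $(B_{uv}s_us_v)$ as $\sum_j\beta_j\beta_j^T$, we have
$$N(y)^2=\sum_j\Big\|\sum_v\beta_{jv}y_v\Big\|^2.\tag{3.2}$$
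Hence $N$ is a seminorm, and it does not decrease when a coordinate is appended to the vectors.

Call $y$ *short* if all $y_v$ are unit vectors and $\|y_u-y_v\|\le\ell_{uv}$ on every edge. The Gram matrices of short families form a compact set. So $N^2$ attains its maximum $M$ over short families of all dimensions at some family $y$ in $\mathbb R^n$. We fix this $y$. Since $f$ is short, $M\ge B\cdot X$. Moreover, $\|y_u-y_v\|\le\operatorname{dist}(u,v)$ for all $u,v$.

The map $\pi(w)=(\sqrt{1-\|w\|^2},\,w)$ is 2-Lipschitz on the ball of radius $1/2$, in any dimension. Consequently,
$$\|w_v\|\le\tfrac12\ \text{ for all }v,\quad\|w_u-w_v\|\le\tfrac12\ell_{uv}\ \text{ on edges}\quad\Longrightarrow\quad(\pi(w_v))\text{ is short}.\tag{3.3}$$

*Step 2: truncation.* Let $\gamma$ be a standard Gaussian vector in $\mathbb R^n$, independent of the sets $H(v)$ from Lemma 3.1, and put $g_v=\langle\gamma,y_v\rangle$. For a number $t>0$ chosen below, call $v$ *good* if
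$$|g_v|\le t\quad\text{and}\quad|g_v-g_w|\le t\operatorname{dist}(v,w)\ \text{ for all }w\in H(v).$$
By conditioning on $H(v)$ and taking a union bound, we see that $v$ fails to be good with probability at most $\varepsilon:=2(D+1)e^{-t^2/2}$.

Put $K=2^{L+2}t$. By Lemma 3.1(a), $g$ is $K$-Lipschitz on the good vertices; for vertices at distance zero, note that $y_u=y_v$. Extend $g$ from the good vertices by Lemma 2.2 and clip the values to $[-t,t]$. Call the result $\varphi$, taking $\varphi=0$ if no vertex is good. Then $\varphi$ is $K$-Lipschitz, $|\varphi_v|\le K$, and $\varphi_v=g_v$ at every good vertex.

If $t^2\ge4\log(D+1)$, then $\varepsilon\le2e^{-t^2/4}$. Hence there is an absolute constant $t_0$ such that the choice $t^2=\max\{t_0^2,\,4\log(D+1)\}$ gives
$$(2+K)(2\varepsilon)^{1/4}\le\tfrac14.\tag{3.4}$$
With this choice, $K^2=O(\log h+\log\log n)$.

*Step 3: the error.* Let $\xi=g-\varphi$. For an edge $uv$, the random variable $\xi_u-\xi_v$ vanishes outside an event of probability at most $2\varepsilon$, and its $L^4$ norm is at most $(3^{1/4}+K)\ell_{uv}$. The variable $\xi_v$ is treated in the same way. Hölder's inequality and (3.4) give
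$$\|\xi_v\|_{L^2}\le\tfrac14,\qquad\|\xi_u-\xi_v\|_{L^2}\le\tfrac14\ell_{uv}.$$
Put $r_v=\mathbb E[\xi_v\gamma]\in\mathbb R^n$. The coordinates of $\gamma$ are orthonormal in $L^2$, so Bessel's inequality yields $\|r_v\|\le1/4$ and $\|r_u-r_v\|\le\ell_{uv}/4$. By (3.3), the family $(\pi(2r_v))$ is short. The maximality of $M$ now gives $N(2r)\le\sqrt M$, and therefore
$$N(y-r)\ge\tfrac12\sqrt M.$$
Finally, $y_v-r_v=\mathbb E[\varphi_v\gamma]$. Applying Bessel's inequality to each term of (3.2), we obtain
$$\mathbb E\,N(\varphi)^2\ge N(y-r)^2\ge M/4.$$

*Step 4: the two vectors.* Fix an outcome with $N(\varphi)^2\ge M/4$, and set
$$w_v=\frac{\varphi_v}{2K},\qquad p_v=s_v\sqrt{1-w_v^2},\qquad q_v=s_vw_v.$$
Then $q^TBq=N(w)^2\ge B\cdot X/(16K^2)$. By (3.3), the family $(\pi(w_v))$ is short. So the matrix $Y=pp^T+qq^T$, whose entries are $s_us_v\langle\pi(w_u),\pi(w_v)\rangle$, has the same diagonal as $X$ and satisfies $Y_{uv}\ge X_{uv}$ on edges. It follows that $A\cdot Y\le A\cdot X$ for all $A\in\mathcal Z(G)$. Since $16K^2\le\rho$ for a suitable absolute constant $C$, the proof is complete. $\square$

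### 3.2 Theorems of the Alternative

From now on $\rho$ is given by (3.1).

**Theorem 3.2.** (**Gordan Type Alternative**) *Let $A_1,\dots,A_m\in\mathcal Z(G)$, $B\in S^n_+$ and $b_1,\dots,b_m,\alpha\in\mathbb R$. Then at least one of the following statements holds.*

(i) $(\exists z\in\mathbb C^n)\quad z^*A_iz<b_i,\ i=1,\dots,m,\quad\rho\,z^*Bz>\alpha.$

(ii) $(\exists(\lambda_0,\dots,\lambda_m)\in\mathbb R^{m+1}_+\setminus\{0\})\quad\sum_{i=1}^m\lambda_iA_i\succeq\lambda_0B,\quad\sum_{i=1}^m\lambda_ib_i\le\lambda_0\alpha.$

*If all $A_i$ are positive semidefinite, then $z$ in* (i) *may be required to be real. Statement* (ii) *is incompatible with the version of* (i) *in which $\rho$ is replaced by $1$.*

*Proof.* Suppose that some $X\in S^n_+$ satisfies $A_i\cdot X<b_i$ for all $i$ and $B\cdot X>\alpha$. Take $p,q$ from Theorem 3.1. Then (i) holds with $z=p+\mathrm iq$. If all $A_i$ are positive semidefinite, it also holds with $z=q$.

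If there is no such $X$, then the convex set
$$\{(\alpha-B\cdot X,\ A_1\cdot X-b_1,\dots,A_m\cdot X-b_m):X\in S^n_+\}$$
does not meet $-\operatorname{int}\mathbb R^{m+1}_+$. Separation gives a nonzero $(\lambda_0,\dots,\lambda_m)\ge0$ with
$$\lambda_0(\alpha-B\cdot X)+\sum_{i=1}^m\lambda_i(A_i\cdot X-b_i)\ge0\quad\text{for all }X\in S^n_+.\tag{3.5}$$
This is equivalent to (ii). The last assertion follows by taking $X=\operatorname{Re}(zz^*)$ in (3.5). $\square$

**Corollary 3.1.** (**Approximate S-lemma**) *Let $A_1,\dots,A_m\in\mathcal Z(G)\cap S^n_+$ and $B\in S^n_+$. Suppose that, for $x\in\mathbb R^n$,*
$$x^TA_ix\le1,\ i=1,\dots,m\quad\Longrightarrow\quad x^TBx\le1.$$
*Then there exists $\lambda\in\mathbb R^m_+$ with $B\preceq\sum_i\lambda_iA_i$ and $\sum_i\lambda_i\le\rho$.*

*Proof.* Apply the real form of Theorem 3.2 with $b_i=1$ and $\alpha=\rho$. Statement (i) fails. In (ii), the inequality $\sum_{i\ge1}\lambda_i\le\lambda_0\rho$ forces $\lambda_0>0$, and we divide by $\lambda_0$. $\square$

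### 3.3 Relaxation Bounds and Global Optimality Conditions

Consider the problem
$$(P)\qquad\max\ z^*Bz\quad\text{s.t.}\quad z^*A_iz\le b_i,\ i=1,\dots,m,$$
where $B\in S^n_+$, and its relaxation
$$(SDP)\qquad\max\ B\cdot X\quad\text{s.t.}\quad A_i\cdot X\le b_i,\ i=1,\dots,m,\quad X\in S^n_+.$$
Let $v_{\mathbb R}$ and $v_{\mathbb C}$ be the suprema in $(P)$ over real and complex vectors, and let $v_{SDP}$ be the supremum in $(SDP)$. Clearly $v_{\mathbb R}\le v_{\mathbb C}\le v_{SDP}$. When $0<v_{\mathbb R}<\infty$, we call $v_{SDP}/v_{\mathbb R}$ the *gap*.

**Corollary 3.2.** *Suppose that $A_1,\dots,A_m\in\mathcal Z(G)$. Then $v_{SDP}\le\rho\,v_{\mathbb C}$. If $(P)$ has a strictly feasible point and $\bar z$ is a global maximizer over $\mathbb C^n$, then there exists $\lambda\in\mathbb R^m_+$ such that*
$$\sum_i\lambda_iA_i\succeq B,\qquad\bar z^*B\bar z\le\sum_i\lambda_ib_i\le\rho\,\bar z^*B\bar z.$$
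*If all $A_i$ are also positive semidefinite, both statements hold with $\mathbb R$ in place of $\mathbb C$.*

*Proof.* For the first statement, apply Theorem 3.1 to each feasible $X$, using $p+\mathrm iq$ in the complex case and $q$ in the real case.

For the second, apply Theorem 3.2 with $\alpha=\rho\,\bar z^*B\bar z$. Statement (i) fails by optimality. If $\lambda_0=0$, then (3.5) contradicts strict feasibility, so we may take $\lambda_0=1$. The remaining inequality follows from $\bar z^*B\bar z\le\sum_i\lambda_i\bar z^*A_i\bar z\le\sum_i\lambda_ib_i$. $\square$

The complex relaxation bound also covers non-homogeneous constraints with the sign pattern of [9, Section 5]. These are $z^*A_iz+2\operatorname{Re}(a_i^Tz)\le b_i$ with $a_i\in-\mathbb R^n_+$, and the objective may be $\|Fz+f\|^2$ with $F,f$ real. Homogenize with a variable $z_0$ subject to $|z_0|^2=1$, which amounts to two diagonal inequalities. The enlarged graph has no $K_{h+1}$ minor, and multiplying a solution by a common phase restores $z_0=1$. The bound thus holds with $h+1$ and $n+1$ in (3.1).

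The first example shows why the real statement needs convex constraints.

**Example 3.1.** *Maximize $(x_1-x_2)^2$ subject to $x_1^2=x_2^2=1$ and $(x_1-x_2)^2\le1$. All constraints can be written as Z-matrix inequalities. Here $v_{\mathbb R}=0$, whereas $v_{\mathbb C}=v_{SDP}=1$.*

The second shows that planarity without the sign condition does not improve on a logarithmic gap.

**Example 3.2.** *Let $d\ge2$. Starting from the standard basis $e_1,\dots,e_d$ of $\mathbb R^d$, allow moves that replace a basis vector $w_i$ by $w'=sw_i+tw_j$, where $|i-j|=1$ and $s\ne0$. A vector with no zero coordinate in the current basis can be brought into the basis in $d-1$ moves, by forming its partial sums. Take a $1/3$-net of the unit sphere with at most $7^d$ points. Perturbing its points slightly, one at a time, we can bring all members of a $1/2$-net $\mathcal N$ of the sphere into the basis in turn.*

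*Introduce a variable $x_w$ for each initial vector and for each vector created by a move. There are $n\le d\,7^d$ variables. Maximize $\sum_{i=1}^dx_{e_i}^2$ subject to $(x_{w'}-sx_{w_i}-tx_{w_j})^2\le0$ for each move and $x_w^2\le1$ for $w\in\mathcal N$. These convex constraints are supported on a planar graph: draw the current basis as a path, place $w'$ above $w_i$, and join it to $w_i$ and to the neighbours of $w_i$ on that path.*

*Every feasible point has the form $x_w=\langle\xi,w\rangle$ with $\|\xi\|\le2$, so $v_{\mathbb R}\le4$. The Gram matrix of the vectors gives $v_{SDP}\ge d$. The gap is at least $d/4$, which is at least a constant multiple of $\log n$.*

Sparsity is needed as well. In fact, the largest complete minor governs the gap of every individual graph, up to iterated logarithms.

**Theorem 3.3.** *Let $G$ be any graph on $n$ vertices whose largest complete minor is $K_\eta$, where $\eta\ge3$. Let $\Gamma(G)$ be the supremum of the gap over all problems with $A_i\in\mathcal Z(G)\cap S^n_+$ and $B\in S^n_+$. Then, for absolute constants $c,C'>0$,*
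$$c\,\frac{\log\eta}{\log\log\eta}\le\Gamma(G)\le C'(\log\eta+\log\log n).$$

*Proof.* The upper bound is Corollary 3.2 with $h=\eta+1$.

For the lower bound, let $d$ be the largest integer with $(d+1)^d\le\eta$. It suffices to obtain a gap of at least $d/9$. First take variables indexed by $\{0,\dots,d\}^d$, and impose $(x_u-x_v)^2\le\|u-v\|^2$ for all pairs. Maximize $\sum_{i=1}^dl_i(x)^2$, where
$$l_i(x)=d^{-d}\sum_{v\in\{0,\dots,d-1\}^d}(x_{v+e_i}-x_v).$$
The Gram matrix of the grid points is feasible for $(SDP)$ and has value $d$.

A feasible $x$ extends, by Lemma 2.2, to a 1-Lipschitz function $\Phi$ on $\mathbb R^d$. The mean of $\nabla\Phi$ over $[0,d]^d$ has norm at most 1. Its $i$-th coordinate is the mean of $(\Phi(y+de_i)-\Phi(y))/d$ over the face $y_i=0$. Rounding the coordinates of $y$ down turns this mean into $l_i(x)$ and changes it by at most $2/\sqrt d$. Hence $\|(l_i(x))_i\|\le3$, and $v_{\mathbb R}\le9$.

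To transfer this problem to $G$, assign to each grid point one connected set of the $K_\eta$ minor. Impose $(x_u-x_v)^2\le0$ on the edges inside each such set, and place each original constraint on an edge joining the two corresponding sets. Evaluate the objective on one representative of each set. Both optimal values are unchanged. $\square$

## 4 Systems of Bounded Treewidth

The problem in Theorem 3.3 has a large gap because a Lipschitz function on $\mathbb R^d$ has a gradient of norm at most 1, while the identity map has slope 1 in each of $d$ directions. That problem has treewidth about $d^d$. We now reproduce the same effect with treewidth $2d+1$.

### 4.1 Frameworks on Which Lipschitz Functions Are Nearly Affine

A *framework* in $\mathbb R^d$ is a finite graph with a point $p_v\in\mathbb R^d$ attached to each vertex. The points need not be distinct. A real function $x$ on the vertices is *admissible* if $|x_u-x_v|\le\|p_u-p_v\|$ on every edge. Fix an integer $R\ge1$ and put $\Lambda=\{-R,\dots,R\}$.

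**Definition 4.1.** *A **cell** is an injective map $Q$ from $\Lambda^d$ to the vertices such that $Q(0)$ is adjacent to every other $Q(\sigma)$ and*
$$p_{Q(\sigma)}=p_{Q(0)}+r_QO_Q\sigma$$
*for some $r_Q>0$ and some orthogonal matrix $O_Q$. The **defect** of $x$ on $Q$ is*
$$\delta_Q(x)=\min_{\omega\in\mathbb R^d}\ \max_{\sigma\in\Lambda^d}\left|\frac{x_{Q(\sigma)}-x_{Q(0)}}{r_Q}-\langle\omega,\sigma\rangle\right|.$$

Repeated substitution of a graph for its own edges forces Lipschitz functions to be nearly linear along the paths of most copies. This idea is familiar from Laakso's construction [12] and from coarse differentiation [14]. The point of the next result is that it can be iterated to gain one dimension at a time, at a cost of only two in treewidth.

**Theorem 4.1.** *For every integer $d\ge0$ and every $\varepsilon>0$, there are a framework in $\mathbb R^d$ of treewidth at most $2d+1$, a family of pairwise vertex-disjoint cells, and a probability distribution on this family such that*
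$$\mathbb E_Q\,\delta_Q(x)\le\varepsilon\quad\text{for every admissible }x.$$

*Proof.* For $d=0$, take a single vertex. Suppose that $(G,p)$ is such a framework in $\mathbb R^d$ for $\varepsilon/2$, with vertex set $V$. Below, "cell" refers to a member of the chosen family. After rescaling, we may assume that $\|p_v\|\le1$ for all $v$ and $Rr_Q\le1$ for all cells. Let $r=\min_Qr_Q$. Choose $\theta\le1/4$ to be the reciprocal of a large integer, and put $T=\theta^{-2}$.

*Step 1: a spindle.* We define a framework $S$ in $\mathbb R^d\times\mathbb R$. It has two *poles*, $s$ at $(0,-\frac12)$ and $t$ at $(0,\frac12)$. For each $v\in V$ in a cell $Q$, it has vertices $(v,j)$, $j\in\Lambda$, placed at
$$(\theta p_v,\ \theta r_Qj).$$
For $v$ in no cell, it has only the vertex $(v,0)$, placed at $(\theta p_v,0)$. The *strand* of $v$ is the path from $s$ to $t$ through the vertices $(v,j)$ in increasing order of $j$.

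Besides the strand edges, join $(u,0)$ to $(v,0)$ whenever $uv$ is an edge of $G$. For each cell $Q$, also join $(Q(0),0)$ to every other vertex $(Q(\sigma),j)$. Then
$$\widehat Q(\sigma,j)=(Q(\sigma),j)$$
is a cell of $S$ with scale $\theta r_Q$. These cells are disjoint and avoid the poles.

The *height* of a strand edge is the increase of the last coordinate along it. The heights on each strand sum to 1, and each is at least $\theta r$. An edge at a pole has height at least $1/4$ and horizontal displacement at most $\theta$. All other strand edges are vertical. Hence every strand edge satisfies
$$\text{height}\le\text{length}\le(1+16\theta^2)^{1/2}\cdot\text{height}.\tag{4.1}$$

To bound the treewidth, take a tree decomposition of $G$, identify $v$ with $(v,0)$, and add $s,t$ to every bag. For $v$ in a cell $Q$, put $o=(Q(0),0)$. Some bag contains both $(v,0)$ and $o$, since these vertices are adjacent or equal. Attach to that bag the two paths of bags
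$$\{t,o,(v,j),(v,j+1)\}\quad\text{and}\quad\{s,o,(v,-j),(v,-j-1)\},\qquad j=0,\dots,R-1,$$
each at its end $j=0$. This is a tree decomposition of $S$ with bags of size at most $2d+4$, and some bag contains both poles.

*Step 2: substitution.* Call $S$ the copy of generation 0. For $i=0,\dots,T-2$, glue a similar copy of $S$ onto every strand edge of every copy of generation $i$. Its poles $s,t$ are identified with the first and second ends of that edge, and its other vertices are new. These copies form generation $i+1$. No edge is deleted.

Let $G'$ be the resulting framework in $\mathbb R^{d+1}$. At each gluing we can join a bag containing the edge to a bag containing the new poles. So $G'$ has treewidth at most $2d+3$. The cells $\widehat Q$ of all the copies are pairwise disjoint, because each avoids the poles of its own copy.

*Step 3: a martingale.* Define random copies $S_0=S,S_1,\dots,S_{T-1}$ as follows. In $S_i$, choose one of the $|V|$ strands uniformly. On it choose an edge with probability equal to its height, measured in the unscaled model $S$, and call this height $\tau_i$. If $i<T-1$, let $S_{i+1}$ be the copy glued onto the chosen edge.

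Put $\Pi_i=\tau_0\cdots\tau_{i-1}$, with $\Pi_0=1$. Let $L_0=1$, and let $L_{i+1}$ be the length of the edge chosen in $S_i$. Thus $S_i$ is a copy of $S$ scaled by $L_i$. By (4.1) and $T=\theta^{-2}$,
$$\Pi_i\le L_i\le e^8\,\Pi_i,\qquad 0\le i\le T.\tag{4.2}$$

Let $x$ be admissible on $G'$. Put $M_0=x_t-x_s$, and let $M_{i+1}$ be the increment of $x$ along the edge chosen in $S_i$, divided by $\Pi_{i+1}$. The increments along each strand add up to the increment between its poles. Hence $(M_i)$ is a martingale. By (4.2), $|M_T|\le e^8$, and so
$$\sum_{i=0}^{T-1}\mathbb E(M_{i+1}-M_i)^2\le e^{16}.$$
Given $S_i$, let $\Delta_i$ be the largest possible value of $|M_{i+1}-M_i|$. Each strand edge of $S_i$ is chosen with probability at least $\theta r/|V|$. Therefore
$$\frac1T\sum_{i=0}^{T-1}\mathbb E\Delta_i^2\le\frac{e^{16}|V|}{T\theta r}=\frac{e^{16}|V|\,\theta}{r}.\tag{4.3}$$

*Step 4: the defect.* In the copy $S_i$, the function $\tilde x_v=x_{(v,0)}/(L_i\theta)$ is admissible on $G$. Let $v$ belong to a cell $Q$. The increment of $x$ from $(v,j)$ to $(v,j+1)$ equals $\Pi_i\theta r_Q$ times a number within $\Delta_i$ of $M_i$. Summing these increments and using (4.2), we get
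$$\left|\frac{x_{(v,j)}-x_{(v,0)}}{L_i\theta r_Q}-j\,\frac{\Pi_iM_i}{L_i}\right|\le R\Delta_i,\qquad j\in\Lambda.$$
The coefficient of $j$ does not depend on $v$. Appending it to an optimal vector $\omega$ for $\delta_Q(\tilde x)$ shows that the cell $\widehat Q$ of $S_i$ satisfies
$$\delta_{\widehat Q}(x)\le\delta_Q(\tilde x)+R\Delta_i.$$

Now choose $i$ uniformly in $\{0,\dots,T-1\}$, choose $S_i$ as above, and independently choose $Q$ from the given distribution. This defines a distribution on the cells of $G'$ that does not depend on $x$. The induction hypothesis and (4.3) yield
$$\mathbb E\,\delta_{\widehat Q}(x)\le\frac\varepsilon2+Re^8\sqrt{|V|\theta/r}.$$
Neither $|V|$ nor $r$ depends on $\theta$, so this is at most $\varepsilon$ when $\theta$ is small. $\square$

### 4.2 Applications to Laplacian Programs

**Theorem 4.2.** *Let $k\ge3$. Let $\Gamma_k$ be the supremum of the gap over all problems $(P)$, of any size, in which $B,A_1,\dots,A_m\in\mathcal Z(G)\cap S^n_+$ for a graph $G$ of treewidth at most $k$. Then*
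$$\left\lfloor\frac{k-1}2\right\rfloor\le\Gamma_k\le k+1.$$
*The lower bound holds even if $B$ is a Laplacian of $G$ and every constraint has the form $(x_u-x_v)^2\le\ell_{uv}^2$ for an edge $uv$.*

*Proof.* Let $X$ be feasible for $(SDP)$. By Lemma 2.3, it can be replaced by $\sum_{j=1}^{k+1}x^{(j)}(x^{(j)})^T$ without changing the objective or the constraints. Since the $A_i$ are positive semidefinite, each $x^{(j)}$ is feasible. One of them has value at least $B\cdot X/(k+1)$. This proves the upper bound.

For the lower bound, put $d=\lfloor(k-1)/2\rfloor$, take $R\ge\sqrt d+1$, and let $(G,p)$ be the framework of Theorem 4.1. Impose $(x_u-x_v)^2\le\|p_u-p_v\|^2$ on its edges, so that the feasible points are the admissible functions. Define the Laplacian $B$ by
$$x^TBx=\mathbb E_Q\|\xi_Q(x)\|^2,\qquad\xi_Q(x)=\left(\frac{x_{Q(e_i)}-x_{Q(0)}}{r_Q}\right)_{i=1}^d.$$
The Gram matrix of the points $p_v$ is feasible for $(SDP)$ and has value $d$.

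Let $x$ be admissible. Fix a cell $Q$, write $\delta=\delta_Q(x)$ and $\xi=\xi_Q(x)$, and let $\omega$ attain the minimum defining $\delta$. The edges at $Q(0)$ give
$$\langle\omega,\sigma\rangle\le\|\sigma\|+\delta\quad\text{for all }\sigma\in\Lambda^d.$$
If $\omega\ne0$, obtain $\sigma$ by rounding the coordinates of $R\omega/\|\omega\|$ towards zero. Then $\|\sigma\|\le R$ and $\langle\omega,\sigma\rangle\ge(R-\sqrt d)\|\omega\|$. With $\kappa=R/(R-\sqrt d)$, we conclude in all cases that $\|\omega\|\le\kappa+\delta$. Hence
$$\|\xi\|\le\|\omega\|+\sqrt d\,\delta\le\kappa+2\sqrt d\,\delta.$$
Admissibility also gives $\|\xi\|\le\sqrt d$. If $\|\xi\|>\kappa$, it follows that
$$\|\xi\|^2-\kappa^2=(\|\xi\|-\kappa)(\|\xi\|+\kappa)\le4d\delta.$$
Thus $\|\xi\|^2\le\kappa^2+4d\delta$ for every cell, and averaging gives $v_{\mathbb R}\le\kappa^2+4d\varepsilon$. A coordinate function of $p$ shows that $v_{\mathbb R}\ge1$. The gap is therefore at least $d/(\kappa^2+4d\varepsilon)$, which tends to $d$ as $R\to\infty$ and $\varepsilon\to0$. $\square$

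A loss that grows with the dimension is also familiar when Euclidean metrics are approximated by mixtures of dominated line metrics [15]. Theorem 4.2 produces such a loss on the edges of a graph whose treewidth is only linear in the dimension. Together with Section 3, it gives two quite different regimes.

**Corollary 4.1.** *Consider problems $(P)$ with $B\in S^n_+$ and $A_i\in\mathcal Z(G)\cap S^n_+$, where $G$ has $n\ge3$ vertices and treewidth at most $k$, with $k\ge3$.*

(a) *If $n\le e^k$, the gap is $O(\log k)$.*

(b) *If $n$ is unrestricted, the supremum of the gap is at least $\lfloor(k-1)/2\rfloor$. In particular, Theorem 3.1 does not hold with any factor $\rho=o(h)$ that is independent of $n$.*

(c) *There is an absolute constant $c>0$ such that, for all large $k$, a gap of at least $k/3$ requires $n\ge\exp(\exp(ck))$.*

*Proof.* The graph has no $K_{k+2}$ minor. By Corollary 3.2, the gap is at most $C(\log(k+2)+\log\log n)$, which gives (a) and (c). Part (b) follows from Theorem 4.2, since any factor valid in Theorem 3.1 also bounds the gap. $\square$
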